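\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{xcolor,mdframed,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\parag}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\takeaway}[1]{\begin{mdframed}[backgroundcolor=blue!10,linewidth=0pt]\textbf{\emph{Takeaway}}: #1\end{mdframed}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ab}{\bar{\alpha}}

\title{Independent Coordinates: A Short Proof of the\\ Expressive Bottleneck of Diffusion Models}
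\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models denoise with Gaussian kernels, although the posteriors they imitate need not be Gaussian. Li, van Breugel and van der Schaar state that, for Gaussian mixture data, the resulting error can be arbitrarily large at all denoising steps at once. We give a short proof using Bayes' rule and the non-negativity of KL divergence: one bimodal coordinate forces a positive error, and independent coordinates add their errors. The proof also covers learned covariances. It lets the dimension of the data grow with the desired error, and we show that this is necessary. \emph{If the dimension is fixed in advance, the statement is false as soon as there are two steps}, and the original proof contains an error. We also give short proofs of the two companion theorems, on unbounded global error (in every fixed dimension) and on the exactness of soft mixture denoising.
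\end{abstract}

\section{Introduction}

Diffusion models (DMs) \citep{sohl,ho} generate data by undoing a noising process one step at a time. Each step is usually modelled by a Gaussian, so it is natural to ask how much this choice can cost.

\parag{Existing limited approximation theorems.} \citet{smd} measure the cost by a local error $\M_t$ at each step $t$ and a global error $\mathcal{E}$ over the whole path. Their main negative result (Theorem~3.1) says that a Gaussian mixture can push all the $\M_t$ above any given $N$. They deduce that $\mathcal{E}$ is unbounded (Theorem~3.2), and show that \emph{soft mixture denoising} (SMD) removes both errors (Theorem~4.1). Their argument for the main result computes the mixture posterior in closed form, expands a cross-entropy over its components, solves a weighted least-squares problem, and applies an entropy bound for mixtures. We keep their numbering for the three theorems.

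\parag{Our short proof.} We need none of these calculations. For one bimodal coordinate, the posterior is a Gaussian times a hyperbolic cosine, so every Gaussian denoiser pays at least some $m_t>0$. For $D$ independent coordinates it pays at least $Dm_t$. The value of $m_t$ plays no role.

\parag{Which statement is true.} The original theorem does not say whether the dimension $D$ is chosen together with the data, and its wording admits three readings.
\begin{enumerate}\itemsep0em
\item[(a)] For each $N$, some Gaussian mixture has $\M_t>N$ for all $t$.
\item[(b)] For each $N$, such a mixture exists in a dimension fixed beforehand.
\item[(c)] A single mixture works for all $N$.
\end{enumerate}
We prove (a) for every schedule. The original argument aims at (b). We do not prove (b) or (c), because both are false: with at least two steps, and any model class containing the zero noise predictor, $\M_2\le c_2D$ for a constant $c_2$ that does not depend on the data.

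\parag{Closest earlier work.} Non-Gaussian posteriors motivated the method of \citet{xiao}, and were derived for mixture data by \citet[Proposition~3.1]{smd} and \citet[Proposition~3.1]{guo}. The moment-matching identity that we use is classical. It underlies negentropy \citep{comon} and was applied to DMs by \citet[Lemma~2]{bao}. Product distributions are a standard way to obtain linear dependence on dimension; see the discussions of \citet{benton} and \citet{xun}. The nearest lower bound is due to \citet[Theorem~2]{liyan}, who compute a per-step error linear in $D$ for a degenerate Gaussian target and exact scores. Their bound vanishes for one choice of sampler coefficients, so it does not give (a). \citet[Theorem~7]{chen} bound the path error from below for a standard covariance choice, and \citet{akhtar} bound it from above for learned full covariances. Our ingredients are therefore known. What we add is their use to prove and correct the theorems of \citet{smd}.

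\parag{Contributions.} We obtain three results.
\begin{enumerate}\itemsep0em
\item A short proof that the local errors are uniformly unbounded, which holds even for learned full covariances (Theorem~\ref{thm:local}). The entire argument is in Appendices~\ref{app:one} and~\ref{app:local}.
\item An upper bound showing that our dimension has the optimal order in $N$, and that readings (b) and (c) fail (Proposition~\ref{prop:ceiling}).
\item Direct proofs of the global lower bound in every fixed dimension (Theorem~\ref{thm:global}) and of the guarantee for SMD (Theorem~\ref{thm:smd}).
\end{enumerate}

\section{Background: Forward and Backward Chains}

Fix an integer $T\ge1$, noise levels $\beta_1,\dots,\beta_T\in(0,1)$ and variances $\sigma_1,\dots,\sigma_T>0$. Write $\alpha_t=1-\beta_t$ and $\ab_t=\alpha_1\cdots\alpha_t$, with $\ab_0=1$. The \emph{forward process} is the Markov chain on $\mathbb{R}^D$ that starts from the data distribution $q(\x_0)$ and has transitions
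\begin{equation}\label{eq:forward}
q(\x_t\mid\x_{t-1})=\N(\x_t;\sqrt{\alpha_t}\,\x_{t-1},\beta_t\I).
\end{equation}
Thus $\x_t=\sqrt{\ab_t}\,\x_0+\sqrt{1-\ab_t}\,\bm\epsilon$, where $\bm\epsilon\sim\N(\mathbf0,\I)$ is independent of $\x_0$. The \emph{backward process} starts from $p(\x_T)=\N(\mathbf0,\I)$ and has transitions
\begin{equation}\label{eq:backward}
p_\theta(\x_{t-1}\mid\x_t)=\N(\x_{t-1};\bm\mu_\theta(\x_t,t),\sigma_t\I),\qquad\theta\in\Theta.
\end{equation}
Our lower bounds hold for any family of measurable means. In practice the mean is expressed through a noise predictor $\bm\epsilon_\theta$:
\begin{equation}\label{eq:mean}
\bm\mu_\theta(\x_t,t)=\frac1{\sqrt{\alpha_t}}\Big(\x_t-\frac{\beta_t}{\sqrt{1-\ab_t}}\,\bm\epsilon_\theta(\x_t,t)\Big).
\end{equation}

A \emph{Gaussian mixture} has finitely many components, with positive weights and positive definite covariances. The KL divergence $\KL[r,p]=\E_r\ln(r/p)$ is non-negative and vanishes only if $r=p$ almost everywhere. Outside the main proof we also use the formula
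\begin{equation}\label{eq:gausskl}
\KL[\N(\mathbf a,v\I),\N(\mathbf b,\sigma\I)]=D\,\psi\Big(\frac v\sigma\Big)+\frac{\|\mathbf a-\mathbf b\|^2}{2\sigma},
\qquad\psi(u)=\frac{u-1-\ln u}2,
\end{equation}
in which $\psi(u)>0$ for $u\neq1$.

\section{Theory: Denoising Errors Add over Coordinates}

We first exhibit the bottleneck in one dimension. We then recall the two error measures, bound them from below, and show that the local bound needs a growing dimension.

\subsection{One Bimodal Coordinate}

\begin{proposition}[A Posterior That Is Never Gaussian]\label{prop:one}
Let $D=1$ and $q(x_0)=\frac12\N(x_0;-2,1)+\frac12\N(x_0;2,1)$. For all $1\le t\le T$ and $y\in\mathbb{R}$, the posterior $q(x_{t-1}\mid x_t=y)$ has finite variance and is not Gaussian.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\subsection{Local and Global Errors}

Both definitions are those of \citet{smd}. The infima mean that training is assumed to be perfect.

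\begin{definition}[Local Denoising Error]
For $1\le t\le T$,
\[
\M_t=\inf_{\theta\in\Theta}\M_t(\theta),\qquad
\M_t(\theta)=\E_{\x_t\sim q(\x_t)}\,\KL[q(\x_{t-1}\mid\x_t),p_\theta(\x_{t-1}\mid\x_t)].
\]
\end{definition}

\begin{definition}[Global Denoising Error]
$\mathcal{E}=\inf_{\theta\in\Theta}\KL[q(\x_{0:T}),p_\theta(\x_{0:T})]$.
\end{definition}

\subsection{Unbounded Error Theorems}

The main theorem follows by taking independent copies of the coordinate in Proposition~\ref{prop:one}.

\begin{theorem}[Large Local Error at Every Step]\label{thm:local}
There are $m_1,\dots,m_T>0$, depending only on $\beta_1,\dots,\beta_T$, such that for every $D$ the Gaussian mixture
\begin{equation}\label{eq:cube}
q(\x_0)=2^{-D}\sum_{\bm\mu\in\{-2,2\}^D}\N(\x_0;\bm\mu,\I)
\end{equation}
satisfies $\M_t\ge Dm_t$ for all $1\le t\le T$. In particular, for any $N\in\mathbb{R}$, taking $D>N/\min_tm_t$ gives $\M_t>N$ at every step. The same bound holds if $\sigma_t\I$ in Eq.~\eqref{eq:backward} is replaced by an arbitrary positive definite covariance $\bm\Sigma_\theta(\x_t,t)$.
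\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{remark}[Few components]
Against the predefined variances $\sigma_t$, any number $K$ of components suffices, by a variance mismatch in the spirit of \citet{liyan}. Let the first coordinate be any $K$-component mixture, and let the others be independent $\N(0,\delta)$. Each of these others has a Gaussian posterior whose variance $v_t$ satisfies $1/v_t=1/(1-\ab_{t-1}+\ab_{t-1}\delta)+\alpha_t/\beta_t$. Since $v_t$ is strictly increasing in $\delta$, some $\delta>0$ has $v_t\ne\sigma_t$ for all $t$. Both kernels factor over coordinates, so Eq.~\eqref{eq:gausskl} gives $\M_t\ge(D-1)\psi(v_t/\sigma_t)$, which tends to infinity with $D$.
\end{remark}

The global error is unbounded for a separate reason, which applies in every dimension. The last denoising step adds noise of variance $\sigma_1$, so the model cannot produce sharp peaks.

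\begin{theorem}[Large Global Error in Every Dimension]\label{thm:global}
Fix any $D$ and $K$, any weights $w_k$ and any means $\bm\mu_k\in\mathbb{R}^D$. For $\delta>0$, the mixture $q(\x_0)=\sum_{k=1}^Kw_k\N(\x_0;\bm\mu_k,\delta\I)$ satisfies
\[
\min\{\mathcal{E},\M_1\}\ge\frac D2\ln\frac{\sigma_1}{\mathrm{e}\,\delta}-\ln K.
\]
Hence, for any $N\in\mathbb{R}$, every sufficiently small $\delta$ gives $\mathcal{E}>N$ and $\M_1>N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

\parag{These errors are not score estimation errors.} Both theorems hold for every mean function, including the one built from the exact score. Contrary to the interpretation of \citet{smd}, they therefore give no evidence against the assumption of accurate scores in convergence results such as \citet{chen}.

\subsection{Why the Dimension Must Grow}

At each step $t\ge2$, a denoiser that ignores the data distribution already has bounded error per coordinate. Write $\tilde\beta_t=\beta_t(1-\ab_{t-1})/(1-\ab_t)$, which is positive for $t\ge2$.

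\begin{proposition}[Bounded Local Error in Fixed Dimension]\label{prop:ceiling}
Suppose the model class contains the mean $\x_t/\sqrt{\alpha_t}$, that is, $\bm\epsilon_\theta\equiv\mathbf0$ in Eq.~\eqref{eq:mean}. Then for every data distribution on $\mathbb{R}^D$ and all $2\le t\le T$,
\[
\M_t\le Dc_t,\qquad c_t=\psi\Big(\frac{\tilde\beta_t}{\sigma_t}\Big)+\frac{\beta_t^2}{2\sigma_t\alpha_t(1-\ab_t)}<\infty.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ceiling}.
\end{proof}

The hypothesis holds for unrestricted means, and for any noise predictor whose final linear layer can be set to zero. As an example, $\beta_1=\beta_2=1/2$ and $\sigma_2=1/3$ give $c_2=1$, so no distribution on the real line has $\M_2>1$. In general, readings (b) and (c) fail whenever $T\ge2$. For $N>0$, the least dimension in which all local errors can exceed $N$ then lies between $N/c_2$ and $1+N/\min_tm_t$. When $T=1$, reading (b) follows from Theorem~\ref{thm:global}.

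\parag{Where the original argument fails.} For components $\N(\bm\mu_k,\delta_k\I)$ with posterior means $\bm\mu_k'$, Appendix~B of \citet{smd} reaches the quantity
\[
\mathcal{I}_{\mathrm{CE}}=\int\sum_kw_k\,\N\big(\x_t;\sqrt{\ab_t}\,\bm\mu_k,(1+(\delta_k-1)\ab_t)\I\big)\,\|\bm\mu_k'-\bm\mu_\theta(\x_t,t)\|^2\,d\x_t.
\]
It then moves the Gaussian factor outside the sum, although that factor depends on $k$. This replaces the posterior weights of the components by their prior weights, and makes the error appear to diverge as the means move apart. In fact, for distant means, $\x_t$ almost always reveals its component.

\takeaway{Gaussian mixtures make $\mathcal{E}$ and $\M_1$ arbitrarily large in any dimension. For a fixed schedule, the worst case of every other $\M_t$ is of order exactly $D$.}

\section{Remedy: Soft Mixture Denoising}

SMD \citep{smd} draws a continuous latent variable $\mathbf z_t=g(\bm\eta,\x_t,t)$ from standard Gaussian noise $\bm\eta$. A map $f(\mathbf z_t,t)$ then selects the parameters of the mean and covariance functions:
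\begin{equation}\label{eq:smd}
p^{\mathrm{SMD}}(\x_{t-1}\mid\x_t)=\E_{\bm\eta}\,\N\big(\x_{t-1};\bm\mu_{f(\mathbf z_t,t)}(\x_t,t),\bm\Sigma_{f(\mathbf z_t,t)}(\x_t,t)\big).
\end{equation}
As in the original proof, the networks are idealized: $f$ and $g$ may be any measurable maps, and all affine means and constant covariances are available.

\begin{theorem}[Soft Mixtures Are Exact]\label{thm:smd}
If $q(\x_0)$ is a Gaussian mixture and the backward kernels are those of Eq.~\eqref{eq:smd}, then $\M_t=0$ for all $1\le t\le T$, and $\mathcal{E}=\KL[q(\x_T),p(\x_T)]$. In particular, $\mathcal{E}=0$ under the convention $p(\x_T)=q(\x_T)$ of the original proof.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smd}.
\end{proof}

\begin{remark}
Letting the latent variable encode the mixture component is the idea of \citet{smd}. We only observe that the parameters of the posterior never have to be computed. For approximation results on mixture kernels that also track the mismatch at time $T$, see \citet{ishtiaque}.
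\end{remark}

\begin{remark}
The freedom to learn the covariance is needed. If it is fixed to $\sigma_t\I$, as in the implemented version of SMD, the proof of Theorem~\ref{thm:global} applies unchanged and $\mathcal{E}$ remains unbounded.
\end{remark}

\takeaway{Given the mixture component, the true posterior is Gaussian. It is therefore already an SMD kernel.}

\section{Future Work}

For $t\ge2$, the worst-case local error per coordinate lies between $m_t$ and $c_t$. We have not determined the sharp constant. Our example against learned covariances uses $2^D$ components, and we have not determined how few would suffice.

\appendix

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

Put $a=2\sqrt{\ab_{t-1}}>0$. The law of $x_{t-1}$ is $\frac12\N(-a,1)+\frac12\N(a,1)$, whose density is proportional to $\cosh(ax)\,\mathrm{e}^{-x^2/2}$. By Bayes' rule, the posterior density given $x_t=y$ is
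\[
r_y(x)\ \propto\ \cosh(ax)\,\exp\Big(-\frac{x^2}2-\frac{(y-\sqrt{\alpha_t}\,x)^2}{2\beta_t}\Big).
\]
It has Gaussian tails, hence finite variance. It is not Gaussian, because $\ln\cosh(ax)$ is not a polynomial of degree at most two. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Fix $t$. Let $r_y$ be the one-dimensional posterior above, and let $g_y$ be the Gaussian density with the same mean and variance. Since $r_y\ne g_y$ for every $y$,
\[
m_t:=\E_{y\sim q(x_t)}\,\KL[r_y,g_y]>0.
\]
Under Eq.~\eqref{eq:cube}, the coordinates of the forward process are independent copies of the one-dimensional process. The posterior given $\x_t=(y_1,\dots,y_D)$ is therefore $R=r_{y_1}\otimes\dots\otimes r_{y_D}$. It has the same mean and covariance as the Gaussian $G=g_{y_1}\otimes\dots\otimes g_{y_D}$.

For any Gaussian density $P$ on $\mathbb{R}^D$, the function $\ln(G/P)$ is a polynomial of degree at most two, so it has the same expectation under $R$ and $G$. Hence
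\[
\KL[R,P]=\E_R\ln\frac RG+\E_G\ln\frac GP=\sum_{i=1}^D\KL[r_{y_i},g_{y_i}]+\KL[G,P]\ \ge\ \sum_{i=1}^D\KL[r_{y_i},g_{y_i}].
\]
Take $P=p_\theta(\,\cdot\mid\x_t)$ and average over $\x_t$. This gives $\M_t(\theta)\ge Dm_t$ for every $\theta$. \qed

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

Write $q=\sum_kw_kq_k$ for the data density, where $q_k=\N(\bm\mu_k,\delta\I)$. Let $h$ be any probability density bounded by $(2\pi\sigma_1)^{-D/2}$. Since $q\ge w_kq_k$ and $\E_{q_k}\ln q_k=-\frac D2\ln(2\pi\mathrm{e}\delta)$,
\[
\KL[q,h]\ \ge\ \sum_kw_k\,\E_{q_k}\ln(w_kq_k)+\frac D2\ln(2\pi\sigma_1)\ \ge\ \frac D2\ln\frac{\sigma_1}{\mathrm{e}\,\delta}-\ln K,
\]
where the last step uses $\sum_kw_k\ln w_k\ge-\ln K$.

The density $p_\theta(\x_0\mid\x_1)$ is bounded by $(2\pi\sigma_1)^{-D/2}$, and so is its average over any law of $\x_1$. Passing to marginals does not increase KL divergence, so
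\[
\KL[q(\x_{0:T}),p_\theta(\x_{0:T})]\ge\KL[q(\x_0),p_\theta(\x_0)],\qquad
\M_1(\theta)\ge\KL\big[q(\x_0),\E_{\x_1\sim q(\x_1)}\,p_\theta(\x_0\mid\x_1)\big].
\]
The first display applies to both right-hand sides, for every $\theta$. \qed

\section{Proof of Proposition~\ref{prop:ceiling}}\label{app:ceiling}

We evaluate the usual training loss at the zero predictor. Write $\x_t=\sqrt{\ab_t}\,\x_0+\sqrt{1-\ab_t}\,\bm\epsilon$. For $t\ge2$, Gaussian conditioning gives \citep[Sections~2 and~3.2]{ho}
\[
q(\x_{t-1}\mid\x_t,\x_0)=\N\Big(\x_{t-1};\ \frac{\x_t}{\sqrt{\alpha_t}}-\frac{\beta_t\,\bm\epsilon}{\sqrt{\alpha_t(1-\ab_t)}},\ \tilde\beta_t\I\Big).
\]
The posterior $q(\x_{t-1}\mid\x_t)$ is the average of these densities over $q(\x_0\mid\x_t)$. Convexity of KL divergence in its first argument and Eq.~\eqref{eq:gausskl} yield
\[
\M_t\le\E_{\x_0,\x_t}\,\KL\Big[q(\x_{t-1}\mid\x_t,\x_0),\ \N\Big(\frac{\x_t}{\sqrt{\alpha_t}},\sigma_t\I\Big)\Big]
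=D\,\psi\Big(\frac{\tilde\beta_t}{\sigma_t}\Big)+\frac{\beta_t^2\,\E\|\bm\epsilon\|^2}{2\sigma_t\alpha_t(1-\ab_t)}.
\]
Since $\E\|\bm\epsilon\|^2=D$, the right-hand side equals $Dc_t$. \qed

\section{Proof of Theorem~\ref{thm:smd}}\label{app:smd}

Let $k\in\{1,\dots,K\}$ be the component from which $\x_0$ is drawn. Given $k$, the pair $(\x_{t-1},\x_t)$ is a non-degenerate Gaussian vector. So $q(\x_{t-1}\mid\x_t,k)$ is Gaussian, with a mean that is affine in $\x_t$ and a covariance that does not depend on $\x_t$. By total probability,
\[
q(\x_{t-1}\mid\x_t)=\sum_{k=1}^Kq(k\mid\x_t)\,q(\x_{t-1}\mid\x_t,k).
\]
This is a kernel of the form in Eq.~\eqref{eq:smd}. Indeed, let $g$ turn Gaussian noise, by the quantile transform, into a scalar $z_t$ with density $q(k\mid\x_t)$ on each interval $[k,k+1)$. Let $f(z_t,t)$ return the affine map and the covariance of component $\lfloor z_t\rfloor$. This single choice makes the local errors vanish at all steps.

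For any choice $\theta$ of backward kernels, the chain rule gives
\[
\KL[q(\x_{0:T}),p_\theta(\x_{0:T})]=\KL[q(\x_T),p(\x_T)]+\sum_{t=1}^T\M_t(\theta).
\]
The sum is non-negative, and it is zero for the choice above. Hence $\mathcal{E}=\KL[q(\x_T),p(\x_T)]$. \qed

\end{document}
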